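# On the Tensorization, up to Constant Factors, of Contraction Coefficients for $f$-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the relative entropy and the Alpha-divergences of orders between 1 and 2, the contraction coefficient of a memoryless source and channel is the largest single-letter coefficient. This paper determines when the same holds up to a factor that depends only on $f$. The alphabets are finite, and $f$ is of log-power type: $f''$ is continuous and positive, and for large $t$ it is comparable to $t^{p-2}\lambda(\ln t)$, with $\lambda$ monotone and $\lambda(2s)$ comparable to $\lambda(s)$. The property holds if and only if $f(0)<\infty$ and either $p>1$, or $p=1$ and $\lambda$ is bounded away from zero and satisfies an explicit inequality. It then holds in a form that keeps the coefficient away from 1 at all block lengths. Among smooth functions with a doubling property, we also characterize those whose coefficient is at most a source-independent multiple of the squared maximal correlation. Finally, among smooth functions for which $tf''(t)$ has a positive finite limit, only multiples of the relative entropy tensorize exactly.

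## I. Introduction

A strong data-processing inequality asserts that a channel shrinks the divergence from a given input distribution by a definite factor. Such inequalities are mostly applied to long blocks. For the relative entropy and the $\chi^2$-divergence this causes no difficulty, since the factor for a memoryless source and channel is that of a single letter. The proofs rely on chain rules and homogeneity, which a general $f$-divergence lacks. This paper asks which $f$-divergences nevertheless admit a single-letter description of their contraction.

### A. Preliminaries and Related Works

All alphabets are finite, and logarithms are natural. Throughout, $f$ is *smooth*: it is twice continuously differentiable on $(0,\infty)$, with $f''>0$ and $f(1)=0$. We subtract a linear term so that $f'(1)=0$, and we write $f(0):=\lim_{t\downarrow0}f(t)$.

The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $f$, and $a\asymp b$ means $a\lesssim b\lesssim a$. A function $\psi$ is *almost increasing* if $\psi(x)\lesssim\psi(y)$ for $x\le y$. Almost decreasing functions are defined likewise.

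**Definition 1.** Let $D_f(P\|Q):=\sum_xQ(x)f(P(x)/Q(x))$, and let $D(P\|Q)$ be the relative entropy. Let $Q$ have full support on at least two letters, and let $W$ be a channel for which $QW$ has full support. The contraction coefficient is
$$\mu_f(Q,W):=\sup_{P:\ 0<D_f(P\|Q)<\infty}\frac{D_f(PW\|QW)}{D_f(P\|Q)}.$$
It is denoted by $\mu_{\rm KL}$ for the relative entropy and by $\mu_{\chi^2}$ for the $\chi^2$-divergence. Given pairs $(Q_i,W_i)$, $1\le i\le n$, put
$$\mu_f^{\otimes}:=\mu_f\Bigl(\prod_iQ_i,\ \prod_iW_i\Bigr),\qquad \eta:=\max_i\mu_f(Q_i,W_i).$$
Clearly $\mu_f^\otimes\ge\eta$. We say that $\mu_f$ *tensorizes exactly* if equality always holds.

**Proposition 1.**

a) [5], [6] The coefficient $\mu_{\chi^2}$ is the squared maximal correlation between input and output, and $\mu_{\chi^2}\le\mu_f$ for every smooth $f$.

b) [2]–[5] The coefficient of the Alpha-divergence, given by $f''(t)=t^{\alpha-2}$, tensorizes exactly for $1\le\alpha\le2$. This includes $\mu_{\rm KL}$ and $\mu_{\chi^2}$.

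Raginsky's tensorization theorem [5, Theorem 3.9] assumes a subadditive and homogeneous $f$-entropy. Beigi and Gohari [8] dispense with homogeneity when $1/f''$ is concave. Their coefficient, however, is a supremum over functions of arbitrary mean, so it can exceed $\mu_f$. Determining when tensorization holds is described as open in [9]. The characterization in [10] concerns a different property, namely formulas for the divergence between two product measures.

For general $f$, Makur and Zheng [7] and Sason [1, Theorem 3] bound $\mu_f$ by a multiple of $\mu_{\chi^2}$. The multiple depends on the smallest mass of $Q$, so it generally grows with the block length. Sason also bounds the loss $D_f(P\|Q)-D_f(PW\|QW)$, and treats memoryless channels with product inputs [1, Theorems 1, 2 and 4]. The constants there depend on the range of the likelihood ratio.

### B. Contributions

Theorem 1 gives a necessary and sufficient condition for $\mu_f^\otimes\lesssim\eta$ when $f$ is of log-power type. The constant does not depend on the block length, the alphabets, the sources or the channels, and the input need not be a product measure. Theorem 2 gives the order of the limiting coefficient in a family where the condition can fail.

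Theorems 3 and 4 are counterparts of the bounds in [1] with constants that depend only on $f$, under stated growth assumptions. Theorem 5 shows that the constant in Theorem 1 cannot in general be 1.

Several classical ideas enter the proofs:

- a complex parameter for separating Hoeffding components, in the spirit of [11], [12];
- convex function inequalities for martingales [13], [14], and the von Bahr–Esseen argument [15];
- truncations from interpolation theory [16], [17] and from the theory of Sobolev inequalities [18].

For power functions, Theorem 3a) is akin to the known passage from a spectral gap to contraction in $L^p$ (see [19]).

### C. Paper Organization

Section II states the results, and Section III illustrates them. The proofs are in the appendices.

## II. Main Results

### A. Tensorization up to a constant

**Definition 2.** A smooth $f$ is of *log-power type* $(p,\lambda)$, with $p\in\mathbb R$, if
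$$f''(t)\asymp t^{p-2}\lambda(\ln t),\qquad t\ge e,$$
where $\lambda\colon[1,\infty)\to(0,\infty)$ is continuous and monotone, and $\lambda(2s)\asymp\lambda(s)$.

**Theorem 1.** Let $f$ be of log-power type $(p,\lambda)$. The following are equivalent.

a) There is a constant $C$ such that $\mu_f^\otimes\le C\eta$ for all $n$ and all pairs $(Q_i,W_i)$.

b) There is a constant $C\ge1$ such that, for all $n$ and all pairs $(Q_i,W_i)$,
$$\mu_f^\otimes\le\frac{C\eta}{1-\eta+C\eta}.\tag{1}$$

c) $f(0)<\infty$, and one of the following holds:

- $p>1$;
- $p=1$, $\inf\lambda>0$, and
$$\frac{\lambda(ks)}{\lambda(s)}\lesssim\frac{\lambda(kS)}{\lambda(S)}\qquad\text{for all }k\ge1,\ 1\le s\le S.\tag{2}$$

*Proof:* See Appendix B.

By (1), every single-letter strong data-processing inequality for such an $f$ yields one that is uniform in the block length. The next result covers cases in which (2) fails.

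**Theorem 2.** Let $f(0)<\infty$, and let $f''(t)\asymp t^{-1}(\ln t)^b(\ln\ln t)^c$ for large $t$. Suppose that $b>0$, or that $b=0$ and $c\ge0$. Then, for all $(Q,W)$,
$$\sup_n\mu_f(Q^{n},W^{n})\asymp\mu_f(Q,W)+\mu_{\rm KL}(Q,W)^{1+b}.$$

*Proof:* See Appendix B.

### B. Bounds that do not depend on the source

**Theorem 3.** Let $f$ be of log-power type $(p,\lambda)$, with $f(0)<\infty$. The following hold for all $(Q,W)$.

a) If $p>1$, then $1-\mu_f\asymp1-\mu_{\chi^2}$.

b) If $p=1$ and $\inf\lambda>0$, then $1-\mu_f\asymp1-\mu_{\rm KL}$.

*Proof:* See Appendix C.

**Theorem 4.** Let $f$ be smooth, with $f(1+2x)\lesssim f(1+x)$ for $x>0$.

a) The bound $\mu_f\lesssim\mu_{\chi^2}$ holds for all $(Q,W)$ if and only if $f(0)<\infty$ and $f(1+x)/x^2$ is almost increasing on $(0,\infty)$.

b) If $f''$ is non-decreasing and $f''(0^+)>0$, then
$$\mu_f\le\frac{f''(2)}{f''(0^+)}\cdot\sup_{x\ge0}\frac{f''(1+2x)}{f''(1+x)}\cdot\mu_{\chi^2}.\tag{3}$$

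*Proof:* See Appendix D.

**Remark 1.** Theorem 3 of [1] assumes that $f(0)<\infty$ and that $g(t):=(f(t)-f(0))/t$ is convex. The slope $k(t):=(g(t)-g(1))/(t-1)$ is then non-decreasing, and it is at least $f(0)$ for $t>1$. For $t\ge2$,
$$\frac{f(t)}{(t-1)^2}=\frac{tk(t)-f(0)}{t-1}\in[k(t),2k(t)].$$
Hence the dependence on $Q$ in that theorem can be removed for every $f$ that also meets the hypotheses of Theorem 4.

### C. Exact tensorization

**Theorem 5.** Let $f$ be smooth, and suppose that $\mu_f$ tensorizes exactly.

a) The function $1/f''$ is bounded above by an affine function that agrees with it at 1.

b) If $tf''(t)$ has a positive finite limit as $t\to\infty$, then $D_f$ is a multiple of the relative entropy.

*Proof:* See Appendix E.

## III. Illustration of the Main Results

### A. Classical divergences

Proposition 1 and Theorems 1 and 5 give the following table.

| Divergence | Tensorizes up to a constant | Tensorizes exactly |
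|---|---|---|
| Alpha-divergence, $1\le\alpha\le2$ | yes | yes |
| Alpha-divergence, $\alpha>2$ | yes | no |
| $D(\beta P+(1-\beta)Q\,\Vert\,Q)$, $0<\beta<1$ | yes | no |
| Alpha-divergence with $\alpha<1$, Jensen–Shannon, Le Cam | no, since $p<1$ | no |
| Jeffreys, symmetrized $\chi^2$ | no, since $f(0)=\infty$ | no |

### B. The $f_\alpha$-divergences of [1]

Here $f''(t)=3+2\ln(\alpha+t)$. The coefficient tensorizes up to a constant. It does not tensorize exactly, since $1/f''$ is strictly convex.

Take $n$ equiprobable bits and a binary symmetric channel with crossover probability $0.11$, as in [1]. Then $\mu_{\chi^2}=0.6084$. By (3), the coefficient is at most $0.76$ for $\alpha=10$, and at most $0.68$ for $\alpha=100$, for every $n$. The bound on this coefficient in [1, Theorem 3] grows linearly in $n$.

### C. Growth close to $t\ln t$

In the family of Theorem 2, condition (2) holds if and only if $c\le0$. Thus growth of order $t\ln^2t$ or $t\ln^3t$ gives tensorization up to a constant. The intermediate growth $t\ln^2t\,\ln\ln t$ does not.

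Two questions are not settled here. Growth such as $t\exp(\sqrt{\ln t})$ lies outside Definition 2, and Theorem 5 is not a full characterization of exact tensorization.

## Appendix A: Auxiliary Results

Let $X\sim Q$, and let $Y$ be the channel output. Unmarked expectations refer to this law. Put
$$Tu(y):=\mathbb E[u(X)\mid Y=y],\qquad T^0u:=Tu-\mathbb Eu.$$
If $g=P/Q=1+h$, then $Tg=PW/QW$. The squared norm of $T^0$ on $L^2$ is $\mu_{\chi^2}$. Define
$$B_f(x,y):=\int_y^x(x-t)f''(t)\,dt,\qquad\Phi(x):=f(1+|x|),\qquad m(x):=\min\{x^2,|x|\}.$$
We have $m\lesssim\Phi$. If $f(0)<\infty$, then
$$D_f(P\|Q)\asymp\mathbb E\,\Phi(h).\tag{4}$$

For $f$ of log-power type, normalize $\lambda(1)=1$ and set $\lambda(s):=1$ for $s<1$. The relation in Definition 2 then holds for $t\ge\frac12$. For each fixed $\varepsilon>0$, the function $t^{\varepsilon}\lambda(\ln t)$ is almost increasing on that range, and $t^{-\varepsilon}\lambda(\ln t)$ is almost decreasing. Hence $\Phi$ is *doubling*, meaning $\Phi(2x)\lesssim\Phi(x)$. Moreover,
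$$\Phi(x)\asymp x^p\lambda(\ln x)\quad\text{for }x\ge1,\qquad\text{if }p>1.\tag{5}$$

We call the case $p=1$, $\inf\lambda>0$ *logarithmic*. In this case we may take $\lambda$ non-decreasing, since otherwise $\lambda\asymp1$. With $\Lambda(s):=s\lambda(s)$ and $\xi(x):=\max\{1,\ln|x|\}$,
$$\Phi(x)\asymp m(x)\,\Lambda(\xi(x)).\tag{6}$$
Distinguishing whether $x\le y/K$ also gives
$$x\lambda(y)\le\Lambda(y)/K+x\lambda(Kx),\qquad x,y\ge0,\ K\ge1.\tag{7}$$

**Lemma 1.** If a smooth $f$ satisfies Item a) of Theorem 1, then $f(0)<\infty$, and $tf''(t)$ does not tend to 0 as $t\to\infty$.

*Proof:* Let $Q$ be equiprobable on $\{0,1\}^n$. Reveal each bit with probability $1/n$, and erase it otherwise. Then $\eta=1/n$. Let $P=(1-\varepsilon)\delta_0+\varepsilon Q$, where $\delta_0$ is the unit mass at the all-zero string.

The input likelihood ratio equals $\varepsilon$ off that string. The output likelihood ratio equals $\varepsilon$ whenever a 1 is revealed. Elsewhere both lie in $[1,2^n]$. If $f(0)=\infty$, letting $\varepsilon\to0$ gives
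$$\mu_f^\otimes\ge1-\bigl(1-\tfrac1{2n}\bigr)^n\ge1-e^{-1/2}.$$

If $f(0)<\infty$ and $tf''(t)\to0$, take $\varepsilon=0$. The input divergence is at most $f(0)+2^{-n}f(2^n)=o(n)$. The output divergence is bounded away from 0, because some bit is revealed with probability at least $1-e^{-1}$.

In both cases $\mu_f^\otimes/\eta\to\infty$. ∎

**Lemma 2.** Let $f(0)<\infty$, and let $\Phi$ be doubling. Let $X\le Y$ be Bernoulli variables with parameters $0<q\le q'\le\frac12$. Then $\mu_{\chi^2}\le q/q'$. The inputs $P\ne Q$ correspond to $h=x(X-q)$ with $x\ne0$ and $-\frac1{1-q}\le x\le\frac1q$, and
$$\frac{D_f(PW\|QW)}{D_f(P\|Q)}\asymp\frac{q'\,\Phi(xq/q')}{q\,\Phi(x)}.\tag{8}$$

*Proof:* Here $Th=(xq/q')(Y-q')$, so $\mu_{\chi^2}=\frac{q(1-q')}{q'(1-q)}$. Convexity and doubling give
$$\mathbb E\Phi(h)=q\Phi((1-q)x)+(1-q)\Phi(qx)\asymp q\Phi(x).$$
The same computation applies at the output. ∎

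**Lemma 3.** Let $f(0)<\infty$, let $\Phi$ be doubling, and let $\mu_f(Q,W)\le\eta$. Let $u$ be real with $\mathbb E|u|\le2$, and put $v=T^0u$. For all $y,R>0$,
$$\mathbb E\bigl[|v|;|v|>y\bigr]\lesssim\frac{\eta y}{\Phi(y)}\,\mathbb E\bigl[\Phi(u);|u|\le R\bigr]+\mathbb E\bigl[|u|;|u|>R\bigr],\tag{9}$$
$$\mathbb E\,m(v)\lesssim\eta\,\mathbb E\bigl[\Phi(u);|u|\le R\bigr]+\mathbb E\bigl[|u|;|u|>R\bigr].\tag{10}$$

*Proof:* If $w\ge0$ and $\mathbb Ew\le1$, then $1+w-\mathbb Ew$ is a likelihood ratio. By (4), doubling and Jensen's inequality, $\mathbb E\Phi(T^0w)\lesssim\eta\,\mathbb E\Phi(w)$.

Apply this to half the positive part and half the negative part of $u':=u1\{|u|\le R\}$. With $v':=T^0u'$ and $v'':=v-v'$, we obtain
$$\mathbb E\Phi(v')\lesssim\eta\,\mathbb E\Phi(u'),\qquad\mathbb E|v''|\le2\,\mathbb E\bigl[|u|;|u|>R\bigr].$$
Now (9) follows from $|v|1\{|v|>y\}\le2|v'|1\{|v'|>y/2\}+2|v''|$ and the monotonicity of $\Phi(x)/x$. Inequality (10) follows from $m(v)\lesssim\Phi(v')+|v''|$. ∎

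**Lemma 4.** Let $f$ be of log-power type with $f(0)<\infty$, and let $p>1$ or the logarithmic case hold. Let $Q=\prod_iQ_i$ and $P\ge Q/2$. Write $P_i:=P_{X_i|X^{i-1}}$ and $V:=\sum_iD(P_i\|Q_i)$. Then
$$\sum_i\mathbb E_PD_f(P_i\|Q_i)\lesssim D_f(P\|Q).\tag{11}$$
In the logarithmic case, also
$$\mathbb E_P\Lambda(V)\lesssim D_f(P\|Q).\tag{12}$$

*Proof:* Let $M_i\ge\frac12$ be the likelihood ratio of $X^i$. It is a martingale under $Q$, so $D_f(P\|Q)=\sum_i\mathbb EB_f(M_i,M_{i-1})$. A change of variable gives
$$B_f(zu,z)=z\int_1^u(u-t)\,ztf''(zt)\,\frac{dt}t.\tag{13}$$
The function $tf''(t)$ is almost increasing on $[\frac12,\infty)$. Let $z,zu\ge\frac12$. On the range of integration, $ztf''(zt)\gtrsim tf''(t)$ if $u\ge1$, and $ztf''(zt)\gtrsim1$ if $u<1$. Since $f(u)\asymp(1-u)^2$ on $[0,1]$, both cases give $B_f(zu,z)\gtrsim zf(u)$. This proves (11).

For (12), let $V_j$ be the partial sums of $V$, and let $S:=\ln(2M_n)\ge0$. Summation by parts gives
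$$\Lambda(V)\lesssim\sum_j\lambda(V_j)(V_j-V_{j-1})=V+\sum_j\bigl(\lambda(V_j)-\lambda(V_{j-1})\bigr)(V-V_{j-1}).$$
The variable $V_j$ is determined by $X^{j-1}$. By the chain rule,
$$\mathbb E_P[V-V_{j-1}\mid X^{j-1}]=\mathbb E_P[\ln(M_n/M_{j-1})\mid X^{j-1}]\le\mathbb E_P[S\mid X^{j-1}].$$
Hence $\mathbb E_P\Lambda(V)\lesssim\mathbb E_PV+\mathbb E_P[S\lambda(V);V>1]$.

Apply (7) with a large constant $K$, and absorb the term $\mathbb E_P\Lambda(V)/K$ on the left. Since $P(V>1)\le\mathbb E_PV$, this yields
$$\mathbb E_P\Lambda(V)\lesssim\mathbb E_PV+\mathbb E_P[\Lambda(S);S>2].$$
Here $\mathbb E_PV=D(P\|Q)$. By (6), both terms are $\lesssim D_f(P\|Q)$. ∎

The last lemma is a classical interpolation result, whose short proof is included.

**Lemma 5.** Let $1<r<2$. Suppose that $\Psi(x)/x^r$ is almost increasing and $\Psi(x)/x^2$ is almost decreasing on $(0,\infty)$. If a linear operator $L$ has norm at most $\nu\le1$ on both $L^r$ and $L^2$, then $\mathbb E\Psi(|Lu|)\lesssim\nu^r\,\mathbb E\Psi(|u|)$.

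*Proof:* Since $\Psi(\nu x)\lesssim\nu^r\Psi(x)$, we may take $\nu=1$. Write $\Psi(x)=x^r\omega(x^{2-r})$. Then $\omega(y)\asymp\inf_{s>0}\omega(s)(1+y/s)$. The right side is non-negative and concave, so it is a non-negative mixture of $1$, $y$ and the functions $\min\{y,s\}$.

It therefore suffices to treat $x^r$, $x^2$ and $\psi_t(x):=\min\{x^2,t^{2-r}x^r\}$. The first two are immediate. For the third, let $u':=u1\{|u|\le t\}$. Then
$$\mathbb E\psi_t(|Lu|)\le4\,\mathbb E|Lu'|^2+4t^{2-r}\,\mathbb E|L(u-u')|^r\le4\,\mathbb E\psi_t(|u|).\qquad∎$$

## Appendix B: Proofs of Theorems 1 and 2

We use Theorems 3 and 4, whose proofs do not depend on this appendix. Item b) of Theorem 1 clearly implies Item a).

### A. Item a) implies Item c)

By Lemma 1, $f(0)<\infty$, and either $p>1$ or the logarithmic case holds. It remains to prove (2) in the latter case.

Use Lemma 2 with $q=e^{-S}$ and $q'=e^{-s}$, where $1\le s\le S/2$. By (6), the ratio in (8) satisfies the following bounds:

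- If $e^{S/4}\le|x|\le e^S$, it is $\lesssim\Lambda(s)/\Lambda(S)$.
- If $|x|<e^{S/4}$, it is $\lesssim e^{s-S}\max\{1,|x|\}\le e^{-S/4}\lesssim1/\Lambda(S)$.

Thus $\mu_f\lesssim\Lambda(s)/\Lambda(S)$.

Take $k$ copies of this pair, and let the input be the unit mass at the all-one string. The output is also a unit mass. The input and output divergences are comparable to $\Lambda(kS)$ and $\Lambda(ks)$, respectively. Item a) gives
$$\frac{\Lambda(ks)}{\Lambda(kS)}\lesssim\frac{\Lambda(s)}{\Lambda(S)}.$$
This is (2) for integer $k$ and $s\le S/2$. The remaining cases follow from $\lambda(2s)\asymp\lambda(s)$.

### B. Item c) implies Item a) when $p>1$

In this part and the next, $Q=\prod_iQ_i$, $W=\prod_iW_i$ and $T=\bigotimes_iT_i$. We may assume $\eta>0$, since otherwise the output is independent of the input. We may also assume $P\ge Q/2$. Indeed, replacing $P$ by $(P+Q)/2$ changes both divergences by bounded factors, by (4).

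If $p>2$, or if $p=2$ and $\lambda$ is non-decreasing, then Theorem 4 and Proposition 1 give $\mu_f^\otimes\lesssim\mu_{\chi^2}^\otimes\le\eta$.

In the remaining cases $1<p\le2$, and $f''$ is almost decreasing on $[1,\infty)$. Since $p(p-1)>p-1$, we can fix $1<r<p<\bar p$ with $r(r-1)\ge\bar p-1$. Put
$$H:=\eta^{-1/(\bar p-1)},\qquad\delta:=H^{1-r}=\eta H^{\bar p-r}.$$
Then $\delta^r\le\eta\le\delta\le1$.

*Step 1: each $T_i^0$ has norm $\lesssim\sqrt\delta$ on $L^r$.* It suffices to consider real $u$ with $\mathbb E|u|^r=1$. Let $v=T_i^0u$ and $y_u:=\max\{1,|u|/H\}$.

Take $R=Hy$ in (9), multiply by $y^{r-2}$, and integrate over $y\ge1$. By (5),
$$\mathbb E\bigl[|v|^r;|v|>2\bigr]\lesssim\eta\,\mathbb E\Bigl[\Phi(u)\int_{y_u}^\infty\frac{y^{r-1}}{\Phi(y)}\,dy\Bigr]+H^{1-r}\lesssim\eta\,\mathbb E\Bigl[\frac{\Phi(u)\,y_u^r}{\Phi(y_u)}\Bigr]+\delta.$$
The last integrand is $\lesssim|u|^r$ if $|u|\le1$. Otherwise it is $\lesssim(|u|/y_u)^{\bar p}y_u^r\le H^{\bar p-r}|u|^r$. The whole expression is therefore $\lesssim\delta$.

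In the same way, (10) with $R=H$ gives $\mathbb Em(v)\lesssim\delta$. By Hölder's inequality on $\{|v|\le2\}$, we conclude that $\mathbb E|v|^r\lesssim\delta+\delta^{r/2}\lesssim\delta^{r/2}$.

*Step 2: terms involving at least two coordinates.* Let $\Psi(x):=\min\{x^2,x^r\}$. For complex $w$,
$$|1+w|^r-1-r\operatorname{Re}w\asymp\Psi(|w|).\tag{14}$$
This follows from strict convexity and the behavior of the left side at 0 and at infinity.

The norm of $T_i^0$ on $L^2$ is at most $\sqrt\eta\le\sqrt\delta$. Let $Z:=c_0/\sqrt\delta$, where $c_0\le1$ is a sufficiently small constant. By Step 1, Lemma 5 and (14),
$$\mathbb E|1+zT_i^0u|^r\le\mathbb E|1+u|^r$$
for all complex $u$ of mean zero and all complex $z$ with $|z|\le Z$. By scaling and continuity, $\mathbb E+zT_i^0$ is a contraction on $L^r$. It is also a contraction on $L^2$, by orthogonality.

By Fubini's theorem, the same holds for
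$$\bigotimes_i(\mathbb E+zT_i^0)=:\sum_{k=0}^nz^kT^{[k]}.$$
Cauchy's estimate shows that $T^{[k]}$ has norm at most $Z^{-k}$ on both spaces.

If $Z<2$, then $\eta\gtrsim1$ and there is nothing to prove. Otherwise $L:=\sum_{k\ge2}T^{[k]}$ has norm at most $2Z^{-2}\lesssim\delta$ on both spaces. Lemma 5, applied to $\Phi$, gives
$$\mathbb E\Phi(Lh)\lesssim\delta^r\,\mathbb E\Phi(h)\lesssim\eta\,D_f(P\|Q).\tag{15}$$

*Step 3: terms involving one coordinate.* Let $h_i:=\mathbb E[h\mid X_i]$. Then $T^{[1]}h=\sum_iT_ih_i$ is a sum of independent variables of mean zero. Since $\Phi''$ is almost decreasing in $|x|$,
$$\Phi(x+u)-\Phi(x)-\Phi'(x)u\lesssim|u|\int_0^{|u|}\Phi''\lesssim\Phi(u).$$
Adding the summands one at a time gives
$$\mathbb E\Phi(T^{[1]}h)\lesssim\sum_i\mathbb E\Phi(T_ih_i)\lesssim\eta\sum_iD_f(P_{X_i}\|Q_i)\lesssim\eta\,D_f(P\|Q).\tag{16}$$
The last step uses the convexity of $D_f$ and (11).

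Since $Th=T^{[1]}h+Lh$, inequalities (15) and (16) prove Item a).

### C. Item c) implies Item a) in the logarithmic case

By (4) and (6), we may replace $f$ by the function with $f''(t)=\lambda(\ln t)/t$ for all $t>0$. For $a\ge1$, let $D^{[a]}$ be the divergence whose generator has second derivative $1\{t\le e^a\}/t$. Thus $D^{[a]}\le D$.

**Lemma 6.** Let $\eta\le\gamma\le1$, and define $A(a)$ by $\Lambda(A(a))=\Lambda(a)/\gamma$. Suppose that, for all $i$, all $a\ge1$ and all single-letter inputs $P'$,
$$D^{[a]}(P'W_i\|Q_iW_i)\lesssim\frac a{A(a)}\,D(P'\|Q_i).\tag{17}$$
Then $\mu_f^\otimes\lesssim\gamma$.

*Proof:* Use the notation of Lemma 4, and let $R_i:=P_iW_i$. The joint law of $(X^n,Y^n)$ under the input $P$ factors as
$$\mathsf P=\prod_iR_i(y_i|x^{i-1})\,K_i(x_i|x^{i-1},y_i)$$
for suitable kernels $K_i$. Define $\mathsf Q$ by replacing each $R_i$ with $Q_iW_i$.

Summing over $x_n,\dots,x_1$ in turn shows that the $Y^n$-marginal of $\mathsf Q$ is $QW$. By the data-processing inequality,
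$$D_f(PW\|QW)\le G:=D_f(\mathsf P\|\mathsf Q)=\sum_i\mathbb E_{\mathsf Q}B_f(N_i,N_{i-1}),$$
where
$$N_i:=\prod_{j\le i}\frac{R_j(Y_j|X^{j-1})}{Q_jW_j(Y_j)}>0.$$
Put $s_i:=\ln N_i$ and $s^*:=\max_{0\le i\le n}s_i$.

The doubling property of $\lambda$ gives, for all real $a$,
$$\lambda(a+\ln t)\lesssim\lambda(\ln t)+\lambda(a)\,1\{a>4,\ t\le e^a\}.$$
Insert this in (13) with $a=s_{i-1}$. The $i$-th term of $G$ is then
$$\lesssim\mathbb E_{\mathsf P}\Bigl[D_f(R_i\|Q_iW_i)+1\{s_{i-1}>4\}\,\lambda(s_{i-1})\,D^{[s_{i-1}]}(R_i\|Q_iW_i)\Bigr].$$
Note that $a\lambda(a)/A(a)=\gamma\lambda(A(a))$, which is non-decreasing in $a$. Summing over $i$, and using (11) and (17), we get
$$G\lesssim\gamma D_f(P\|Q)+\gamma\,\mathbb E_{\mathsf P}\bigl[V\lambda(A(s^*));\,s^*>4\bigr].$$
By (7) and (12), for every $K\ge1$,
$$G\le C_K\,\gamma D_f(P\|Q)+\frac CK\,\mathbb E_{\mathsf P}\bigl[\Lambda(s^*);\,s^*>4\bigr],\tag{18}$$
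where $C$ does not depend on $K$.

Under $\mathsf P$, the sequence $1/N_i$ is a martingale. Markov's inequality, applied at the first time that $s_i>v$, gives $\mathsf P(s^*>v)\le2\,\mathsf P(s_n>v-1)$. Hence, by (6),
$$\mathbb E_{\mathsf P}\bigl[\Lambda(s^*);s^*>4\bigr]\le2\,\mathbb E_{\mathsf P}\bigl[\Lambda(s_n+1);s_n>3\bigr]\lesssim G.$$
Since $G$ is finite, a large constant $K$ lets us absorb the last term of (18). ∎

If $\lambda$ is bounded, then $D_f\asymp D$, and Item a) follows from Proposition 1.

Suppose that $\lambda$ is unbounded. Taking $s=1$ in (2) provides a $k$ such that $\lambda(kS)\ge2\lambda(S)$ for all $S\ge1$. Consequently,
$$\int_0^\infty\min\Bigl\{1,\frac{\Lambda(\xi)}{\Lambda(t)}\Bigr\}\,dt\lesssim\xi,\qquad\xi\ge1.\tag{19}$$

We verify (17) with $\gamma=\eta$. Fix $a\ge1$, and put $\vartheta:=a/A(a)\le1$. For $1\le s\le a$, condition (2) with $k=a/s$ and $S=s/\vartheta$ gives
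$$\frac\eta{\Lambda(s)}\lesssim\frac1{\Lambda(s/\vartheta)}.\tag{20}$$
Let $h:=P'/Q_i-1$ and $v:=T_ih$. The generator of $D^{[a]}$ at $1+x$ is $\lesssim m(x)\min\{\xi(x),a\}$, so
$$D^{[a]}(P'W_i\|Q_iW_i)\lesssim\mathbb Em(v)+\int_1^a\mathbb E\bigl[|v|;|v|>e^s\bigr]\,ds.$$
Apply (10) with $R=e^{1/\vartheta}$, and (9) with $y=e^s$ and $R=e^{s/\vartheta}$. By (6) and (20), the right side is $\lesssim J(1)+\int_1^aJ(s)\,ds$, where
$$J(s):=\mathbb E\Bigl[m(h)\min\Bigl\{1,\frac{\Lambda(\xi(h))}{\Lambda(s/\vartheta)}\Bigr\}\Bigr].$$
Both terms are $\lesssim\vartheta\,\mathbb E[m(h)\xi(h)]\asymp\vartheta D(P'\|Q_i)$. For the first term this follows from the monotonicity of $\lambda$, and for the second from (19). Thus (17) holds, and Lemma 6 gives Item a).

### D. Item c) implies Item b)

We have shown that $\mu_f^\otimes\lesssim\eta$. Theorem 3 and Proposition 1b) give $1-\eta\lesssim1-\mu_f^\otimes$. Multiplying these bounds yields $\mu_f^\otimes(1-\eta)\le C\eta(1-\mu_f^\otimes)$, which is (1). ∎

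### E. Proof of Theorem 2

Here $\Lambda(s)\asymp s^{1+b}(1+\ln s)^c$ for $s\ge1$. Put $\theta:=\mu_{\rm KL}(Q,W)$, which we may assume is positive.

For fixed $P\ne Q$, the log-likelihood ratio of $P^n$ to $Q^n$ is, under $P^n$, a sum of bounded i.i.d. terms. The law of large numbers and (6) give $D_f(P^n\|Q^n)\asymp\Lambda(nD(P\|Q))$ for all large $n$. The same holds at the output if $PW\ne QW$. Letting $n\to\infty$ and optimizing over $P$ shows that $\sup_n\mu_f(Q^n,W^n)\gtrsim\theta^{1+b}$. Together with the case $n=1$, this is the lower bound.

If $c\le0$, then (2) holds, and Theorem 1 gives the upper bound.

If $c>0$, take $\Lambda(s)=s^{1+b}(1+\ln s)^c$ and $\gamma=\max\{\eta,\theta^{1+b}\}$. Then $\Lambda(a/\theta)\ge\Lambda(a)/\gamma$, so $\theta\le a/A(a)$. Since $D^{[a]}\le D$, condition (17) holds, and Lemma 6 applies. ∎

## Appendix C: Proof of Theorem 3

For convex $\psi$, let $\Delta_\psi(g):=\mathbb E\psi(g)-\mathbb E\psi(Tg)$. This quantity is linear and monotone in $\psi''$, and
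$$\Delta_\psi(g)=\mathbb EB_\psi\bigl(g(X),Tg(Y)\bigr)=\min_v\mathbb EB_\psi\bigl(g(X),v(Y)\bigr).\tag{21}$$
Write $\Delta_{\rm KL}$ when $\psi(t)=t\ln t$.

For a closed interval $I$, let $\pi_I$ be the nearest-point map onto $I$, and let $\psi_I''=2\cdot1_I$. Then $B_{\psi_I}(x,y)\ge(\pi_Ix-\pi_Iy)^2$, so
$$\Delta_{\psi_I}(g)\ge\mathbb E\operatorname{Var}(\pi_Ig\mid Y)\ge(1-\mu_{\chi^2})\operatorname{Var}(\pi_Ig).\tag{22}$$
Let $g=P/Q$ and $\bar g:=\pi_{[1/2,4]}g$. For every smooth $f$ with $f(0)<\infty$, we claim that
$$\Delta_f(g)\gtrsim(1-\mu_{\chi^2})\operatorname{Var}\bar g,\qquad\mathbb Ef(g)\lesssim\operatorname{Var}\bar g+\mathbb E[f(g);g\ge4].\tag{23}$$

The first inequality follows from (22). For the second, put $a_\pm:=\mathbb E(\bar g-1)^\pm$ and $\tau:=\mathbb E(g-4)^+\le1$. Since $\mathbb Eg=1$, we have $a_-\le a_++\tau\le2a_-$. There are two cases:

- If $\mathbb E\bar g\ge1$, then $\mathbb E\bar g-1\le a_-\le\mathbb E|\bar g-\mathbb E\bar g|$.
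- Otherwise, $1-\mathbb E\bar g\le\tau$.

Thus $\mathbb E(\bar g-1)^2\le2\operatorname{Var}\bar g+\tau$, which gives (23). It remains to control the tail term in (23).

*Item a).* Apply (22) to the intervals $[2^k,2^{k+1}]$, $k\ge1$. Since $Q(g\le2^k)\ge\frac12$, relation (5) gives
$$\Delta_f(g)\gtrsim(1-\mu_{\chi^2})\sum_{k\ge1}4^kf''(2^k)\,Q(g\ge2^{k+1})\gtrsim(1-\mu_{\chi^2})\,\mathbb E[f(g);g\ge4].$$
By (23), $1-\mu_f\gtrsim1-\mu_{\chi^2}$. The reverse inequality is Proposition 1a).

*Item b), lower bound.* For $a\ge3$, let $\zeta_a$ vanish on $[0,a]$ and satisfy $\zeta_a''(t)=1\{t>a\}/t$. Put $g_a:=\max\{g,a\}$ and $\sigma:=\mathbb E(g-a)^+\le1$.

The function $\zeta_a$ is non-decreasing, and it differs from $t\ln t$ by an affine function on $[a,\infty)$. By the homogeneity of entropy,
$$\Delta_{\zeta_a}(g)\ge\Delta_{\rm KL}(g_a)\ge(1-\mu_{\rm KL})\bigl[\mathbb E\zeta_a(g)-\zeta_a(a+\sigma)\bigr].$$
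Since $Q(g>a)\le\frac13$, Jensen's inequality gives
$$\mathbb E\zeta_a(g)\ge\tfrac13\zeta_a(a+3\sigma)\ge\frac{3\sigma^2}{4a}\ge\tfrac32\zeta_a(a+\sigma).$$
Hence $\Delta_{\zeta_a}(g)\ge\frac13(1-\mu_{\rm KL})\mathbb E\zeta_a(g)$.

As $\lambda$ is non-decreasing, there is a non-negative mixture $\psi$ of the $\zeta_a$ with $\psi''(t)=\lambda(\ln t)1\{t>3\}/t$. It satisfies $\psi''\lesssim f''$, and $\psi\gtrsim f$ on $[4,\infty)$. Therefore
$$\Delta_f(g)\gtrsim(1-\mu_{\rm KL})\,\mathbb E[f(g);g\ge4].$$
With (23) and $\mu_{\chi^2}\le\mu_{\rm KL}$, this proves $1-\mu_f\gtrsim1-\mu_{\rm KL}$.

*Item b), upper bound.* Define
$$U(t):=\int_3^{\max\{t,3\}}\frac{dx}{\lambda(\ln x)},\qquad\Gamma(t):=1+\tfrac12\bigl(U(t)-\mathbb EU(g)\bigr).$$
Then $\Gamma\ge\frac12$, and $\Gamma(g)$ is a likelihood ratio. For $t>3$ and $x\ge0$,
$$\Gamma(t)\asymp\frac t{\lambda(\ln t)},\qquad f''(\Gamma(t))\,\Gamma'(t)\lesssim\frac{\lambda(\ln t)}t,\qquad|\Gamma(x)-\Gamma(t)|\lesssim\frac{|x-t|}{\lambda(\ln t)}.$$
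The last bound follows by estimating $\Gamma'$ if $x\ge t/2$, and from the first bound otherwise. Since $\Gamma'=0$ below 3,
$$B_f(\Gamma(x),\Gamma(y))=\int_y^x\bigl(\Gamma(x)-\Gamma(t)\bigr)f''(\Gamma(t))\,\Gamma'(t)\,dt\lesssim\int_y^x\frac{x-t}t\,dt.$$
Taking $v=\Gamma(Tg)$ in (21), we get
$$\Delta_{\rm KL}(g)\gtrsim\Delta_f(\Gamma(g))\gtrsim(1-\mu_f)\,\mathbb E\Phi\bigl(U(g)-\mathbb EU(g)\bigr).$$

Since $U(g)=0$ with probability at least $\frac23$, the last expectation is at least $\frac23\Phi(\mathbb EU(g))$. By doubling, it is then $\gtrsim\mathbb E\Phi(U(g))$. By (6), $\Phi(U(t))\asymp t\ln t$ for $t\ge4$. Hence
$$\Delta_{\rm KL}(g)\gtrsim(1-\mu_f)\,\mathbb E[g\ln g;g\ge4].$$
Now use (23) for the relative entropy, together with $\mu_{\chi^2}\le\mu_f$. This gives $1-\mu_{\rm KL}\gtrsim1-\mu_f$. ∎

## Appendix D: Proof of Theorem 4

Let $h=P/Q-1$. For $s\ge0$, put $h_s:=\pi_{[-s,s]}h$. Since $|T^0h_s|\le2s$,
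$$\mathbb E\bigl[((|Th|-2s)^+)^2\bigr]\le\mathbb E\bigl[(T^0(h-h_s))^2\bigr]\le\mu_{\chi^2}\,\mathbb E\bigl[((|h|-s)^+)^2\bigr].$$
Hence every function $\Psi(x)=\int((|x|-s)^+)^2\,d\nu(s)$, with $\nu$ a measure on $[0,\infty)$, satisfies
$$4\,\mathbb E\Psi(Th/2)\le\mu_{\chi^2}\,\mathbb E\Psi(h).\tag{24}$$

*Item a).* Suppose that the stated condition holds. Choose $\nu([0,s])=\sup_{0<x\le s}\Phi(x)/x^2$ for $s>0$. Doubling gives $\Psi\asymp\Phi$, so (4) and (24) yield $\mu_f\lesssim\mu_{\chi^2}$.

Conversely, suppose that $\mu_f\lesssim\mu_{\chi^2}$. Then $\mu_f^\otimes\lesssim\eta$ by Proposition 1, so $f(0)<\infty$ by Lemma 1. Given $0<y\le x$, apply Lemma 2 with $q/q'=y/x$ and $q'$ small. This gives
$$\frac{x\,\Phi(y)}{y\,\Phi(x)}\lesssim\frac yx,$$
so $\Phi(x)/x^2$ is almost increasing.

*Item b).* Take $\nu([0,s])=f''(1+s)/2$, so that $\Psi=\Phi$. Let $\kappa$ be the supremum in (3). Comparing second derivatives gives, for $x\ge-1$,
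$$f(1+x)\le\Phi(x)\le4\kappa\,\Phi(x/2),\qquad\Phi(x)\le\frac{f''(2)}{f''(0^+)}\,f(1+x).$$
Inserting these bounds in (24) proves (3). ∎

## Appendix E: Proof of Theorem 5

Normalize $f''(1)=1$, and put $w:=1/f''$.

*Item a).* A channel that erases with probability $\frac12$ has $\mu_f=\frac12$. Exact tensorization for two such channels gives
$$D_f(P_{X_1}\|Q_1)+D_f(P_{X_2}\|Q_2)\le D_f(P_{X_1X_2}\|Q_1Q_2).$$
Let $u>0$ be a likelihood ratio with respect to $Q_1$, and let $Q_2$ be equiprobable on $\{-1,1\}$. Apply this inequality to the likelihood ratio $u(x_1)+\varepsilon x_2w(u(x_1))$.

The terms of order $\varepsilon^2$ give $(\mathbb Ew(u))^2\le\mathbb Ew(u)$, so $\mathbb Ew(u)\le1$. For two-valued $u$, this says that
$$\sup_{t>1}\frac{w(t)-1}{t-1}\le\inf_{0<t<1}\frac{w(t)-1}{t-1}.$$
Any $\beta$ between these two numbers satisfies $w(t)\le1+\beta(t-1)$ for all $t>0$.

*Item b).* Let $tf''(t)\to c\in(0,\infty)$. Since $w$ is positive and unbounded at infinity, $0<\beta\le1$.

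By Lemma 1, $f(0)<\infty$. As $f(t)\sim ct\ln t$, we have $D_f(P^n\|Q^n)/n\to cD(P\|Q)$. Exact tensorization therefore implies $\mu_f\ge\mu_{\rm KL}$ for all $(Q,W)$.

Fix $0<q<\frac12$. Let $\kappa_f(x)$ be the $f$-divergence from Bernoulli$(x)$ to Bernoulli$(q)$, divided by $(x-q)^2$ and extended continuously to $[0,1]$. Let $\kappa$ be the same function for the relative entropy. It is strictly convex, because
$$\kappa(x)=\int_0^1\frac{(1-s)\,ds}{x_s(1-x_s)},\qquad x_s:=q+s(x-q).$$
Direct differentiation gives $\kappa'(1-q)=0$, as in [20]. Thus $1-q$ is its unique minimizer.

Over a binary symmetric channel with crossover probability $(1-\varepsilon)/2$, both output divergences equal $2\varepsilon^2(x-q)^2(1+o(1))$ as $\varepsilon\to0$, uniformly in $x$. So $\mu_f\ge\mu_{\rm KL}$ implies
$$\min_x\kappa_f(x)\le\kappa(1-q).$$
On the other hand, $f''(t)\ge1/(1+\beta(t-1))$ gives $\kappa_f(x)\ge\kappa(q+\beta(x-q))$.

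A minimizer $x\in[0,1]$ of $\kappa_f$ must therefore satisfy $q+\beta(x-q)=1-q$. Letting $q\to0$ forces $\beta=1$. It follows that $f''(t)\ge1/t$ and $\kappa_f(1-q)=\kappa(1-q)$ for every $q$. Hence $f''(t)=1/t$ on $\bigl[\frac q{1-q},\frac{1-q}q\bigr]$, and these intervals exhaust $(0,\infty)$. ∎
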